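\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\nb}{\nabla}
\newcommand{\hnb}{\hat\nabla}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\th}{\theta}

\title{How Fast Can You Learn when Data Reacts to Your Model?\\ The Optimal Rate and Error Floor for Performative Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model shifts the distribution of its own data, gradients of its loss must be learned by deploying other models, and estimation errors limit how small these gradients can be made. For a convex performative loss in one dimension, Izzo, Ying and Zou showed that performative gradient descent (PerfGD) reaches squared gradient norm $\O(T^{-1/2}+\delta^{2/5})$ after $T$ deployments with estimation error $\delta$. We give a coarse-to-fine method which, in any dimension $p$, reaches $\O\big(p^2/T^2+\delta(1+\sqrt{p/\log(T/p)})\big)$. For $p\lesssim T\lesssim p^2$ this is minimax optimal up to constants, including the logarithm. Past $p^2\,\mathrm{polylog}(p)$ deployments the first term improves to $e^{-cT/p^2}$, and the second remains optimal. Randomization is necessary: deterministic methods have an error floor of order at least $\delta p/\log T$.
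\end{abstract}

\section{Introduction}
Predictions are acted upon, and those actions change the data. A spam filter changes what spammers write, and a price changes what customers buy. Under such \emph{performative} distribution shift \cite{PZMH20}, a model should be judged by its loss on the distribution which it brings about.

Izzo, Ying and Zou \cite{IYZ21} proposed to minimize this loss directly. Their algorithm, PerfGD, estimates the parameter of the data distribution after each deployment and differentiates it numerically. Their main theorem has two parts: a term which decays with the number $T$ of deployments, and a floor caused by the estimation error $\delta$. Both matter in practice, since deployments are expensive and systematic errors cannot be averaged away. We ask how small the two terms can be made, and whether one method can make both optimal.

\subsection{Our contributions}
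We introduce \emph{coarse-to-fine PerfGD} (CF-PerfGD) and prove that it attains an accelerated rate together with the optimal error floor, with no logarithmic loss in either. The floor is linear in $\delta$ without strong convexity, and it does not depend on the distance to an optimum. It shrinks with the curvature of the distribution map, even if the loss itself is sharply curved. We complement this with lower bounds, which also separate deterministic from randomized methods. In the setting of \cite{IYZ21}, the guarantee improves from $T^{-1/2}+\delta^{2/5}$ to $e^{-cT}+\delta$.

\subsection{Related work}
Performative optima have been studied for location-scale families \cite{MPZ21} and through regret minimization \cite{JZM22}. The authors of \cite{HHST26} extend PerfGD to higher dimensions and to broad classes of distributions, and \cite{LWYL26} gives guarantees for zeroth-order methods. These last two works count samples and do not assume convexity. We keep the convexity, the bounded errors and the deployment count of \cite{IYZ21}.

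The closest results come from derivative-free optimization. For exact function values, acceleration was obtained in \cite{NS17}, and a matching lower bound, which we use, in \cite{DDL26}. Finite differences with bounded errors are analyzed in \cite{BCCS22}. The largest error compatible with a given accuracy in \emph{function value} is studied in \cite{BLNR15,RL16,PPTG}. In particular, \cite{PPTG} determines it up to a factor $\sqrt{\log T}$ on smooth and smooth strongly convex subclasses, with query budgets that are not claimed to be optimal. With exact gradients, the optimal rate for making the gradient small is attained in \cite{KF21,LOZ23}. We know of no earlier result which combines this rate with the optimal floor.

We borrow several techniques. Our stages are a version of recursive regularization \cite{AZ18,LOZ23} with the norm penalty of Ekeland's principle \cite{Eke74}. Inside a stage we use ball smoothing \cite{FKM05}, orthogonal directions \cite{KMRTV23}, concentration on the sphere as in \cite{Sha17}, and accelerated stochastic approximation \cite{Lan12}, with bias treated as in \cite{dA08}. Our regression bound is a small-ball argument \cite{Men15}. Our warm start adapts cutting-plane methods based on function values \cite{Pro96,LSV18}. The lower bound on the floor refines the hidden-direction argument of \cite{RL16,PPTG}.

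Section \ref{sec:setup} fixes notation and reviews earlier guarantees. Section \ref{sec:alg} describes the method, Section \ref{sec:theory} states our results, and Section \ref{sec:apply} specializes them to Gaussian data. Section \ref{sec:conc} lists open questions. Proofs are in the appendix.

\section{Setup and notation}\label{sec:setup}
\begin{itemize}
\item $\th\in\R^p$ is the model and $\th_0$ is the initial model. Norms are Euclidean or operator norms, and $B(x,\rho)$ is a closed ball. A function is \emph{$L$-smooth} if its derivative is $L$-Lipschitz.
\item $(P_w)_{w\in\R^k}$ is a known family of distributions. Deploying $\th$ induces $P_{f(\th)}$, where $f:\R^p\to\R^k$ is unknown.
\item $\Phi(\th,w)=\E_{z\sim P_w}[\ell(z;\th)]$ is known and continuously differentiable, with partial gradients $\nb_1\Phi$ and $\nb_2\Phi$. The performative loss is $\L(\th)=\Phi(\th,f(\th))$.
\item $L$ and $M$ are the smoothness constants of $\L$ and $f$. The Lipschitz constant of $\Phi$ in $w$ is $\lambda$, the estimation error is $\delta$, and the initial suboptimality is $\Delta$. All five are known positive upper bounds. We put
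\[\nu=\lambda\delta,\qquad \beta=\min\{L,\lambda M\},\qquad \kappa=L/\beta.\]
\item In formal statements and proofs, $c$, $C$ and the constants in $\O(\cdot)$ are positive and absolute.
\end{itemize}
In each of $T$ rounds the learner deploys a model $\th$ and receives an estimate $\hat f(\th)$ of $f(\th)$. This yields the value $\hat\L(\th)=\Phi(\th,\hat f(\th))$, which is within $\nu$ of $\L(\th)$. At the end the learner outputs $\hat\th$. As in \cite{IYZ21}, known integrals are evaluated exactly and only deployments are counted.

\subsection{Previous algorithms}
PerfGD approximates $f'$ by a secant through consecutive iterates. For $p=k=1$, Gaussian $P_w$, losses bounded by $\ell_{\max}$ and gradients bounded by $G$, Theorem 2 and Corollary 3 of \cite{IYZ21} give
\begin{equation}\label{eq:old}
\min_{t\le T}|\nb\L(\th_t)|^2=\O\Big(\ell_{\max}\sqrt{MG^2/T+MG^3\delta^{4/5}}\Big).
\end{equation}
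In dimension $p$, coordinate differences of $\hat\L$ have squared error $\O(pL\nu)$ \cite{BCCS22}. Gradient descent with these estimates reaches squared gradient norm $\O(L\Delta p/T+pL\nu)$.

\subsection{Where do previous algorithms fall short?}
The last bound is slow in $T$, and its floor is linear in $p$. One could instead minimize $\L$ by an accelerated randomized method and then use $\|\nb\L\|^2\le2L(\L-\inf\L)$. However, in high dimension the error level compatible with suboptimality $\eta$ scales as $\eta^{3/2}/(R\sqrt{pL})$, where $R$ bounds the distance to an optimum \cite{PPTG}. This route gives a floor of order $\delta^{2/3}$ which grows with $R$. The underlying difficulty is that wide finite differences suppress estimation errors but add smoothing bias, while narrow ones do the opposite.

\section{General formulation of CF-PerfGD}\label{sec:alg}
CF-PerfGD first runs a fast method with differences that are too wide by a logarithmic factor. It then removes the resulting bias with a few plain gradient steps. Because these steps are few, each can afford a very accurate gradient estimate. The two phases are linked by
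\[\Gap_s(h,x)=\sup_y\{h(x)-h(y)-s\|x-y\|\},\]
which limits how long one can descend from $x$ at a slope steeper than $s$.

\subsection{Algorithm description}
For a radius $r$, let $h(x)=\E\,\L(x+rU)$ with $U$ uniform in the unit ball. Algorithm \ref{alg} gives the method. Its subproblems are solved either by an accelerated gradient method or by cutting planes; both are specified in Appendix \ref{app:solve}. The choice $x=\th_0$, $D=\Delta$ is always a valid input.

\begin{algorithm}[ht]
\caption{CF-PerfGD}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} accuracy $\e$; exponent $q\in[1,p]$; point $x$; bound $D\ge\Gap_{\e/8}(\L,x)$
\STATE $J\gets\lceil\log_2(2+\sqrt{LD}/\e)\rceil$, \ $r\gets J\sqrt q\,\e/\beta$, \ $s\gets\e/8$, \ $\eta\gets2D$, \ $j\gets0$
\STATE \emph{Coarse phase}
\WHILE{$\eta>64Lr^2$}
\STATE $\xi\gets\frac{\e}{32}\big((j+1)^{-2}+J^{-1}\big)$
\STATE $x\gets$ a minimizer, to accuracy $\eta/4$, of $h+(s+\xi)\|\cdot-x\|$ over $B(x,\eta/\xi)$, computed using \eqref{eq:coarse}
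\STATE $s\gets s+\xi$, \ $\eta\gets\eta/4$, \ $j\gets j+1$
\ENDWHILE
\STATE \emph{Fine phase}
\LOOP
\STATE $g\gets\hnb\L(x)$; \ \textbf{if} $\|g\|\le7\e/8$ \textbf{then return} $x$
\STATE $x\gets x-\frac{\e}{2L}\,g/\|g\|$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Derivation}
The coarse phase needs a cheap and nearly unbiased estimate of $\nb h$. We draw a uniformly random orthonormal basis $u_1,\dots,u_p$ and spend $2p$ deployments on
\begin{equation}\label{eq:coarse}
\hnb h(x)=\sum_{i=1}^p\frac{\hat\L(x+ru_i)-\hat\L(x-ru_i)}{2r}\,u_i.
\end{equation}

The fine phase uses the decomposition behind PerfGD, $\nb\L=\nb_1\Phi+f'^\top\nb_2\Phi$. Suppose that $\beta=\lambda M$. Deploy $x$, and put $w=\hat f(x)$ and $a=\nb_2\Phi(x,w)$. It remains to differentiate $\phi=\ip a{f(\cdot)}$, which we observe through $\hat\phi=\ip a{\hat f(\cdot)}$. Draw $m=\lceil Cpe^{6q}\rceil$ independent $Z_i\sim\N(0,I_p)$, let $\tau^2=\nu/(\beta\sqrt{pq})$, and solve
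\begin{equation}\label{eq:fine}
\hat g\in\argmin_g\sum_{i=1}^m\Big|\frac{\hat\phi(x+\tau Z_i)-\hat\phi(x-\tau Z_i)}{2\tau}-\ip g{Z_i}\Big|^q.
\end{equation}
A large $q$ emphasizes the rare directions in which a wrong $g$ leaves a residual too large for bounded errors to explain. We repeat \eqref{eq:fine} independently and let $\hnb\L(x)$ be $\nb_1\Phi(x,w)$ plus the median of the results. If $\beta=L$, we instead take $\phi=\L$ and let $\hnb\L(x)$ be the median itself.

Here the \emph{median} of a list of vectors is a member around which the smallest ball contains more than half of the list \cite{NY83}. If more than half of the list is within $d$ of a target, the median is within $3d$ of it.

\section{Theoretical results}\label{sec:theory}
We make the following assumptions.
\begin{enumerate}
\item The map $f$ is $M$-smooth.
\item Every estimate satisfies $\|\hat f(\th)-f(\th)\|\le\delta$. The errors may depend arbitrarily on everything that has happened so far.
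\item For every $\th$, the function $\Phi(\th,\cdot)$ is $\lambda$-Lipschitz. The map $w\mapsto\nb_1\Phi(\th,w)+f'(\th)^\top\nb_2\Phi(\th,w)$ is $K$-Lipschitz for a known $K\ge0$.
\item The loss $\L$ is convex and $L$-smooth, and $\L(\th_0)-\inf\L\le\Delta$.
\end{enumerate}
No bounds on the size of the true or estimated gradient are needed. We first control the fine estimate.

\begin{lemma}\label{lem:fine}
Let $1\le q\le p$ and $0<\alpha\le1/2$. With $\O(pe^{6q}\log\frac1\alpha)$ deployments, with probability at least $1-\alpha$,
\[\|\hnb\L(x)-\nb\L(x)\|^2=\O\big(\beta\nu\sqrt{p/q}+K^2\delta^2\big).\]
\end{lemma}

Our main theorem shows that this accuracy can be reached at the accelerated rate, with $q$ as large as if a fixed power of the budget $T/p$ were spent on a single gradient. Write
\[\Gamma(T)=1+\sqrt{\frac p{\log(T/p)}}.\]

\begin{theorem}\label{thm:main}
With suitable inputs, CF-PerfGD uses at most $T$ deployments and satisfies the following with probability at least $9/10$.
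\begin{enumerate}
\item[(a)] If $T\ge Cp\kappa^3$, then
\[\|\nb\L(\hat\th)\|^2=\O\Big(\frac{L\Delta p^2}{T^2}+\beta\lambda\delta\,\Gamma(T)+K^2\delta^2\Big).\]
\item[(b)] If $T\ge Cp^2\kappa^3\log^8(2p)$, then, with a warm start included in the budget,
\[\|\nb\L(\hat\th)\|^2=\O\Big(L\Delta e^{-cT/p^2}+\beta\lambda\delta\,\Gamma(T)+K^2\delta^2\Big).\]
\end{enumerate}
Both statements also hold with $(\beta,\kappa,K)$ replaced by $(L,1,0)$. That version does not need the second half of Assumption 3.
\end{theorem}

We turn to lower bounds. Let $\mathcal E(T)$ be the infimum of those $\e^2$ for which some algorithm with $T$ deployments achieves $\|\nb\L(\hat\th)\|\le\e$ with probability at least $9/10$ on every instance satisfying Assumptions 1--4. Define $\mathcal E_{\det}(T)$ in the same way for deterministic algorithms.

\begin{theorem}\label{thm:lower}
Let $T\ge3p$. Then
\begin{enumerate}
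\item[(a)] $\mathcal E(T)\ge c\beta\Delta p^2/T^2$, provided that $T\le cp^2$;
\item[(b)] $\mathcal E(T)\ge c\beta\min\{\Delta,\ \lambda\delta\,\Gamma(T)\}$;
\item[(c)] $\mathcal E_{\det}(T)\ge c\beta\min\{\Delta,\ \lambda\delta\,p/\log T\}$.
\end{enumerate}
These bounds hold already for $P_w=\N(w,1)$ and $K=0$.
\end{theorem}

Part (a) is a reduction to \cite{DDL26}. Part (b) shows that the term linear in $\delta$ in Theorem \ref{thm:main} is optimal for every ratio of $L$ to $\lambda M$. Part (c) shows that no deterministic scheme with polynomially many deployments attains this floor in high dimension. Combining the theorems gives the minimax error.

\begin{corollary}
If $L=\O(\lambda M)$ and $Cp\le T\le cp^2$, then
\[\mathcal E(T)=\Theta\left(L\min\left\{\Delta,\ \frac{\Delta p^2}{T^2}+\lambda\delta\sqrt{\frac p{\log(T/p)}}\right\}\right).\]
\end{corollary}
For the upper bound, use the $(L,1,0)$ version of Theorem \ref{thm:main}(a), or output $\th_0$, which has $\|\nb\L(\th_0)\|^2\le2L\Delta$. For the lower bound, take the larger of (a) and (b) in Theorem \ref{thm:lower}.

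\section{Applying CF-PerfGD}\label{sec:apply}
Consider the setting of \cite{IYZ21}, where $P_w=\N(w,\sigma^2)$, $\|f'\|\le F$ and $|\ell|\le\ell_{\max}$. The proof of their Lemma 1 also assumes $\|\nb_\th\ell\|\le\ell_{\max}$. The first two derivatives of the Gaussian density in $w$ have $L^1$ norms at most $1/\sigma$ and $1/\sigma^2$. Hence Assumption 3 holds with
\[\lambda=\ell_{\max}/\sigma,\qquad K=\ell_{\max}(1/\sigma+F/\sigma^2).\]
These constants do not change if a known, possibly unbounded, function of $\th$ is added to the loss. This freedom matters, since a bounded convex function on $\R^p$ is constant.

For $p=1$ and $T\ge C\kappa^3$, Theorem \ref{thm:main}(b) replaces \eqref{eq:old} by
\[|\nb\L(\hat\th)|^2=\O\big(L\Delta e^{-cT}+\ell_{\max}^2M\delta/\sigma^2+K^2\delta^2\big).\]
With the other constants fixed, a floor of order $\delta$ is reached after $\O(\log\frac1\delta)$ deployments. The bound \eqref{eq:old} needs about $\delta^{-4/5}$ deployments to reach $\delta^{2/5}$.

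\section{Conclusion}\label{sec:conc}
For convex performative losses, the best deployment rate and the best tolerance to estimation error can be attained together. Three questions remain. Our bounds on the $T^{-2}$ term differ by the factor $\kappa$ when the distribution map is much less curved than the loss. We have not shown that the exponent $T/p^2$ is optimal. Finally, we have treated errors as adversarial, and centered errors call for a joint analysis of samples and deployments.

\appendix
\bigskip
\noindent Every subroutine uses fresh randomness, and statements about it are conditional on the history before it is called. We use one observation twice. If $\phi$ is $\beta$-smooth, then the remainder
\begin{equation}\label{eq:rem}
\chi(z)=\frac{\phi(x+\tau z)-\phi(x-\tau z)}{2\tau}-\ip{\nb\phi(x)}z
\quad\text{is odd and satisfies}\quad\|\nb\chi(z)\|\le\beta\tau\|z\|.
\end{equation}

\section{Bounding the error of $\hnb h$}
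The function $h$ is convex and $L$-smooth, and $0\le h-\L\le Lr^2/2$. In particular, $\Gap_s(h,x)$ and $\Gap_s(\L,x)$ differ by at most $Lr^2/2$.

\begin{lemma}\label{lem:coarse}
We have $\hnb h(x)=\nb h(x)+\zeta+b$, where $\|b\|\le\sqrt p\,\nu/r$ always. The vector $\zeta$ depends only on $x$ and the basis, and satisfies $\E\zeta=0$ and $\E\|\zeta\|^2\le2L^2r^2$.
\end{lemma}
\begin{proof}
Let $b$ be the contribution of $\hat\L-\L$ to \eqref{eq:coarse}. Each of its coordinates in the basis is at most $\nu/r$ in size. The rest of \eqref{eq:coarse} has mean $\frac pr\E[\L(x+ru_1)u_1]=\nb h(x)$, by the divergence theorem. It equals $\nb\L(x)+\sum_i\chi(u_i)u_i$, with $\chi$ as in \eqref{eq:rem} for $(\phi,\beta,\tau)=(\L,L,r)$. For $p\ge2$, the Poincar\'e inequality on the sphere gives $\E\|\zeta\|^2\le p\,\E\chi(u_1)^2\le pL^2r^2/(p-1)$. For $p=1$ we have $\zeta=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:fine}}
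\begin{proof}
For either choice of $\phi$, this function is $\beta$-smooth and is observed with error at most $\nu$. For $y\in\R^m$ write $|y|_q=(\frac1m\sum_i|y_i|^q)^{1/q}$. We consider two events which depend only on the $Z_i$.

First, Pisier's inequality \cite{Pis86} states that $\E|\chi(Z)-\E\chi(Z)|^q\le\E|\frac\pi2\ip{\nb\chi(Z)}{Z'}|^q$ for independent standard Gaussians $Z,Z'$. By \eqref{eq:rem} and $q\le p$, it gives $(\E|\chi(Z)|^q)^{1/q}\le C\beta\tau\sqrt{pq}$. By Markov's inequality, with probability at least $19/20$,
\begin{equation}\label{eq:up}
|(\chi(Z_i))_i|_q\le20C\beta\tau\sqrt{pq}.
\end{equation}

Second, for a unit vector $v$, the event $\ip vZ\ge\sqrt q$ has probability at least $e^{-(\sqrt q+1)^2/2}/\sqrt{2\pi}\ge e^{-3q}$. The expected largest deviation between empirical and true probabilities of halfspaces is $\O(\sqrt{p/m})$ \cite[Theorem 8.3.23]{Ver18}. By our choice of $m$, with probability at least $19/20$, every unit $v$ has $\ip v{Z_i}\ge\sqrt q$ for at least a fraction $e^{-3q}/2$ of the indices. Then
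\begin{equation}\label{eq:low}
|(\ip v{Z_i})_i|_q\ge\frac{\sqrt q}{2e^3}\|v\|\qquad\text{for all }v\in\R^p.
\end{equation}

The residual vector of $\nb\phi(x)$ in \eqref{eq:fine} has norm at most $|(\chi(Z_i))_i|_q+\nu/\tau$, and that of $\hat g$ is no larger. On the events \eqref{eq:up} and \eqref{eq:low}, the triangle inequality gives
\[\|\hat g-\nb\phi(x)\|=\O\Big(\beta\tau\sqrt p+\frac\nu{\tau\sqrt q}\Big)=\O\big(\sqrt{\beta\nu}\,(p/q)^{1/4}\big),\]
whatever the errors are. These events are independent across repetitions. By Hoeffding's inequality, the median of $\O(\log\frac1\alpha)$ repetitions obeys three times this bound with probability $1-\alpha$.

This finishes the case $\phi=\L$. In the other case $\nb\phi(x)=f'(x)^\top\nb_2\Phi(x,w)$, so Assumption 3 gives $\|\nb_1\Phi(x,w)+\nb\phi(x)-\nb\L(x)\|\le K\delta$.
\end{proof}

The choice $\phi=\L$ is always available, and it proves the lemma with $(\beta,K)=(L,0)$. Appendix \ref{app:main} uses $\beta$ and $K$ only through this lemma and the inequality $\beta\le L$. It therefore proves both versions of Theorem \ref{thm:main}.

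\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix a large absolute constant $C_0\ge3200$, and suppose that
\begin{equation}\label{eq:cond}
\e^2\ge C_0\big(\beta\nu\sqrt{p/q}+K^2\delta^2\big).
\end{equation}
Then the gradient error in Lemma \ref{lem:fine} is at most $\e/8$. The coarse phase has at most $J$ stages, because $2D4^{-J}\le2\e^2/L\le2Lr^2$. The increments $\xi$ sum to at most $\frac\e{32}(\frac{\pi^2}6+1)<\frac\e8$, so $s\le\e/4$ throughout. Since $\xi\ge\e/(32J)$, every stage satisfies
\begin{equation}\label{eq:par}
\frac{\sqrt p\,\nu}r\le\frac\e{C_0J}\le\frac\xi{100},\qquad\frac{Lr}\xi\le32J^2\sqrt q\,\kappa,\qquad\nu\le\frac{\e^2}\beta\le Lr^2.
\end{equation}

\subsection{Reducing the gap}
\begin{lemma}\label{lem:gap}
Let $h$ be any convex $L$-smooth function with $\Gap_s(h,x)\le\eta$, where $s\ge0$. Let $\xi>0$ with $s+\xi\le\e/4$. Put $\rho=\eta/\xi$, $B=B(x,\rho)$ and $\Psi=h+(s+\xi)\|\cdot-x\|$. Then $\Psi$ has a global minimizer $y^*\in B$, and every $x'\in B$ satisfies
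\[\Gap_{s+\xi}(h,x')\le\Psi(x')-\Psi(y^*)\le\e\rho+2L\rho^2.\]
\end{lemma}
\begin{proof}
Outside $B$ we have $\Psi(y)\ge h(x)-\eta+\xi\|y-x\|>\Psi(x)$, which gives $y^*$. For every $y$, the triangle inequality gives $h(x')-h(y)-(s+\xi)\|x'-y\|\le\Psi(x')-\Psi(y)$. This proves the first inequality. Optimality gives $\|\nb h(y^*)\|\le\e/4$, so $\Psi(x')-\Psi(y^*)\le\frac\e2\|x'-y^*\|+\frac L2\|x'-y^*\|^2$. Now use $\|x'-y^*\|\le2\rho$.
\end{proof}

\subsection{Solving one stage}\label{app:solve}
\begin{lemma}\label{lem:stage}
Consider a stage which starts with $\Gap_s(h,x)\le\eta$. With probability at least $1-1/(100J)$ we can find $x'\in B$ with $\Psi(x')-\Psi(y^*)\le\eta/4$, using either
\[\text{(i) }\ \O\big(p\sqrt{L\eta}/\xi+p\kappa^2qJ^6\big)\qquad\text{or}\qquad\text{(ii) }\ \O\big(p^2\kappa^2qJ^5\log(2pJ)\big)\quad\text{deployments.}\]
\end{lemma}
\begin{proof}
(i) Let $\psi=\Psi-h$ be the known penalty. Put
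\[n=\big\lceil8\sqrt{L\eta}/\xi+(8000JLr/\xi)^2\big\rceil,\qquad v=\sqrt2Lr,\qquad H=4L+vn^{3/2}/\rho,\]
and $\alpha_t=2/(t+1)$, $A_t=t(t+1)/2$. Starting from $y_0=z_0=x$, compute for $t=1,\dots,n$
\begin{align*}
w_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1},\\
z_t&=\argmin_{z\in B}\big\{t\ip{\hnb h(w_t)}z+t\psi(z)+\tfrac H2\|z-z_{t-1}\|^2\big\},\\
y_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_t.
\end{align*}
Smoothness, convexity and $A_t\alpha_t^2\le2$ give
\[A_t\Psi(y_t)\le A_{t-1}\Psi(y_{t-1})+t\Psi(y^*)+t\big[\ip{\nb h(w_t)}{z_t-y^*}+\psi(z_t)-\psi(y^*)\big]+L\|z_t-z_{t-1}\|^2.\]
The optimality of $z_t$ gives
\[t\big[\ip{\hnb h(w_t)}{z_t-y^*}+\psi(z_t)-\psi(y^*)\big]\le\tfrac H2\big(\|y^*-z_{t-1}\|^2-\|y^*-z_t\|^2-\|z_t-z_{t-1}\|^2\big).\]
Write $\hnb h(w_t)=\nb h(w_t)+\zeta_t+b_t$ as in Lemma \ref{lem:coarse}. We have $H/2-L\ge H/4$ and
\[t\ip{\zeta_t}{z_{t-1}-z_t}\le\tfrac H4\|z_t-z_{t-1}\|^2+t^2\|\zeta_t\|^2/H.\]
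Also $\ip{b_t}{y^*-z_t}\le2\rho\xi/100=\eta/50$, by \eqref{eq:par}. Summing over $t$ and dividing by $A_n\ge n^2/2$ yields
\[\Psi(y_n)-\Psi(y^*)\le\frac{4L\rho^2}{n^2}+\frac\eta{50}+W,\qquad
W=\frac{v\rho}{\sqrt n}+\frac2{n^2}\Big(\sum_t\frac{t^2\|\zeta_t\|^2}H+\Big|\sum_tt\ip{\zeta_t}{y^*-z_{t-1}}\Big|\Big).\]
The last sum is a martingale with second moment at most $4v^2\rho^2n^3$. Hence $\E W\le7v\rho/\sqrt n\le\eta/(800J)$. By Markov's inequality, $W\le\eta/8$ with the required probability. Since $4L\rho^2/n^2\le\eta/16$, we may take $x'=y_n$.

(ii) By Lemma \ref{lem:coarse} and Chebyshev's inequality, the average of $\O((Lr/\xi)^2)$ independent copies of $\zeta$ has norm at most $\xi/100$ with probability at least $9/10$. The corresponding average of \eqref{eq:coarse} is then within $\xi/50$ of $\nb h$. Taking a median and adding a subgradient of $\psi$, we obtain a vector $g$ within $\xi/16$ of a subgradient of $\Psi$ with probability $1-\alpha$. By \eqref{eq:par}, this costs $\O(p\kappa^2qJ^4\log\frac1\alpha)$ deployments.

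Starting from $B$, repeatedly compute such a $g$ at the centroid $z$ of the current body, and discard the points $y$ with $\ip g{y-z}\ge0$. Stop if nothing remains. Each discarded point satisfies $\Psi(z)\le\Psi(y)+2\rho\xi/16=\Psi(y)+\eta/8$. By Gr\"unbaum's theorem (see \cite{LV07}), each cut removes at least a fraction $1/e$ of the volume.

Let $V=\e\rho+2L\rho^2$, so that $\log(16V/\eta)=\O(J)$. After $\O(pJ)$ cuts, some point of $y^*+\frac\eta{16V}(B-y^*)$ has been discarded. By Lemma \ref{lem:gap} and convexity, some centroid is then $3\eta/16$-optimal. Return the centroid with the least observed value of $\hat\L+\psi$. This loses at most $2(\nu+Lr^2/2)\le3Lr^2\le\eta/16$. Taking $\alpha=c/(pJ^2)$ completes the proof.
\end{proof}

\subsection{Combining the two phases}
\begin{lemma}\label{lem:total}
Under \eqref{eq:cond}, with probability at least $0.98$, Algorithm \ref{alg} returns a point with $\|\nb\L\|\le\e$ within
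\[\O\big(S+p\kappa^2\log(2\kappa)\,e^{7q}J^7\big)\]
deployments. Here $S=p\sqrt{LD}/\e$ with solver (i), and $S=p^2\kappa^2qJ^6\log(2pJ)$ with solver (ii).
\end{lemma}
\begin{proof}
If the coarse phase is skipped, then $D\le32Lr^2$. Otherwise it starts with $\Gap_{\e/8}(h,x)\le D+Lr^2/2\le2D$. Lemmas \ref{lem:gap} and \ref{lem:stage} then preserve $\Gap_s(h,x)\le\eta$ through all stages with probability at least $0.99$. In both cases the fine phase starts at a point with
\[\Gap_{\e/4}(\L,x)\le65Lr^2.\]
The cost so far follows by summing Lemma \ref{lem:stage} over the stages. For solver (i), the terms $\sqrt{L\eta}/\xi$ sum to at most $32\sqrt{2LD}\,\e^{-1}\sum_{j\ge0}(j+1)^22^{-j}=\O(\sqrt{LD}/\e)$.

Suppose that the fine estimates have error at most $\e/8$. A returned point then has gradient norm at most $\e$. Each step has length $d=\e/(2L)$ and starts with directional derivative at most $-3\e/4$. It therefore decreases $\L$ by at least $3\e d/4-Ld^2/2=\e d/2$. After $n$ steps we have moved at most $nd$, so the definition of the gap gives $nd\e/4\le65Lr^2$. Hence $n\le n_0:=520J^2q\kappa^2$. Apply Lemma \ref{lem:fine} with $\alpha=1/(100(n_0+1))$ to each of at most $n_0+1$ estimates. Their total cost is within the stated bound.
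\end{proof}

\subsection{The warm start}
The next lemma is needed only for part (b). Its crude error bound is harmless, because it enters Lemma \ref{lem:total} only through $J$.

\begin{lemma}\label{lem:warm}
Let $\Psi$ be convex on $\R^p$ and observable with error at most $\omega>0$. Let $B$ be a ball with $\max_B\Psi-\min_B\Psi\le V$, and put $\Lambda=\log(e+V/\omega)$. With $\O(p^2\Lambda)$ observations we can find, with probability at least $0.99$, a point $x\in B$ with $\Psi(x)-\min_B\Psi\le Cp^5\Lambda\omega$.
\end{lemma}
\begin{proof}
We maintain a convex body $Q$, initially $B$. In each round we use affine coordinates in which the uniform law on $Q$ has mean zero and identity covariance. Then $B(0,1)\subseteq Q\subseteq B(0,p+1)$ \cite{KLS95}. Its one-dimensional marginals have density at most $1$ and put mass at least $1/e$ on each side of zero \cite{LV07}. Set
\[a=\frac1{20\sqrt p},\qquad t=\frac a{720p^2\Lambda},\qquad\mu=\frac{2\omega}t.\]

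\emph{One round.} Draw $x$ uniformly from $[-a,a]^p$ and observe $\Psi$ at $x$ and at all $x\pm te_i$. Let $d^+$ and $d^-$ be the vectors of true forward and backward difference quotients. Their observed versions $\hat d^\pm$ have error at most $\mu$ in each coordinate. A subgradient $g$ at $x$ satisfies $d_i^-\le g_i\le d_i^+$, so
\[\|\hat d^+-g\|\le u:=\|\hat d^+-\hat d^-\|+3\sqrt p\,\mu.\]
If $u\le\|\hat d^+\|/(60p)$, discard the points $y$ with $\ip{\hat d^+}y>\|\hat d^+\|/10$. Otherwise leave $Q$ unchanged. Since $\|x\|\le1/20$ and $\|y-x\|\le3p$, a discarded point has $\ip g{y-x}>0$, and thus $\Psi(y)>\Psi(x)$. So a minimizer $y^*$ over $B$ is never discarded. A cut keeps at most a fraction $1-1/e+1/10<3/4$ of the volume.

\emph{Good rounds.} Let $\varphi(y)=\mathrm{sign}(y)\log(1+|y|/\mu)$, an increasing function. Convexity makes $\Psi$ $2V$-Lipschitz on $B(0,1/2)$, so $|\varphi(d_i^\pm)|\le\Lambda$. Since $d_i^+(x)=d_i^-(x+te_i)$, integrating over $x_i$ leaves only two intervals of length $t$, and
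\[\E[\varphi(d_i^+)-\varphi(d_i^-)]\le\Lambda t/a.\]
These differences are nonnegative. With probability at least $1/2$ their sum is at most $\vartheta=2p\Lambda t/a=1/(360p)$. Call such a round good.

The derivative of $\varphi^{-1}$ at $y$ is $\mu e^{|y|}$. In a good round, therefore, $d_i^+-d_i^-\le3\vartheta(\mu+|d_i^+|)$ for every $i$, and
\[u\le\|d^+-d^-\|+5\sqrt p\,\mu\le\frac{\|\hat d^+\|}{120p}+6\sqrt p\,\mu.\]
If a good round makes no cut, it follows that $\|\hat d^+\|\le720p^{3/2}\mu$. Then $\|g\|=\O(p^{3/2}\mu)$ and $\Psi(x)-\Psi(y^*)\le3p\|g\|=\O(p^5\Lambda\omega)$.

\emph{Conclusion.} With probability at least $0.99$, $\O(p\Lambda)$ rounds include at least $4p\Lambda$ good ones. If one of these makes no cut, we have found a suitable $x$. Otherwise the volume falls below $e^{-p\Lambda}\mathrm{vol}(B)$, so a point of $y^*+e^{-\Lambda}(B-y^*)$ was discarded. In that round $\Psi(x)\le\Psi(y^*)+\omega$. Returning the $x$ with the least observed value loses at most $2\omega$.
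\end{proof}

\subsection{Choice of parameters}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $X=T/p$ and $q=\min\{p,(\log X)/50\}$. Taking $C$ large in the theorem ensures that $X$ is large, $q\ge1$ and $\kappa\le X^{1/3}$. We have $\sqrt{p/q}=\O(\Gamma(T))$. Whenever $J=\O(\log X)$, the second term in Lemma \ref{lem:total} costs $\O(pX^{2/3+7/50}\log^8X)\le T/3$ deployments. We halt the algorithm if it exhausts its budget.

(a) Use solver (i) with $x=\th_0$, $D=\Delta$ and
\[\e^2=C_1\big(L\Delta/X^2+\beta\nu\sqrt{p/q}+K^2\delta^2\big),\qquad C_1\ge C_0.\]
Then $J=\O(\log X)$ and $S\le T/\sqrt{C_1}$. For large $C_1$, Lemma \ref{lem:total} gives the claim.

(b) Let $Y=T/p^2$ and $\e^2=C_0(L\Delta e^{-cY}+\beta\nu\sqrt{p/q}+K^2\delta^2)$. Apply Lemma \ref{lem:gap} to $\L$ at $\th_0$, with $s=0$, $\eta=\Delta$ and $\xi=\e/8$. Run Lemma \ref{lem:warm} on the resulting $\Psi$ and $B$, with
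\[V=8\Delta+128L\Delta^2/\e^2,\qquad\omega=\e^2/\beta\ge\max\{\nu,\e^2/L\}.\]
Then $\Lambda\le5+2cY$, so this costs at most $T/3$ deployments when $c$ is small and $Y$ is large. By Lemma \ref{lem:gap}, the resulting point has $\Gap_{\e/8}(\L,x)\le D:=Cp^5\Lambda\omega$.

Now run Algorithm \ref{alg} with solver (ii). Since $LD/\e^2=Cp^5\Lambda\kappa$ and $X=pY$, we have $J=\O(\log X)$. As $\kappa^3\le Y$,
\[S=\O(p^2\kappa^2\log^8X)=\O\big(p^2(\kappa^2\log^8p+Y^{2/3}\log^8Y)\big).\]
The hypothesis on $T$ makes this cost at most $T/3$. The total failure probability is at most $0.03$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
All instances below have $P_w=\N(w,1)$ and a loss equal to $\lambda z$ plus a known function of $\th$. Thus Assumption 3 holds with $K=0$.

\subsection{The rate}
We use \cite[Theorem 2.1 and Corollary 2.2]{DDL26}. Suppose that $0<\eta\le L'R^2/32$, and that a randomized algorithm with exact function values minimizes to accuracy $\eta$, with probability at least $2/3$, every convex $L'$-smooth quadratic on $\R^p$ that has a minimizer in $B(0,R)$. Then it needs at least $\frac p{4096}\min\{p,\sqrt{L'R^2/\eta}\}$ queries.

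\begin{proof}[Proof of (a)]
Let $n=\lceil T/p\rceil$, $R=n\sqrt{\Delta/\beta}$ and $L'=\beta/2$. Suppose that an algorithm achieves $\e=c_1\sqrt{\beta\Delta}/n$ with $T$ deployments, where $c_1\le1$. Let $g$ be a quadratic as above. Central differences give its exact gradient from $2p$ values. Hence $n$ steps of projected accelerated gradient descent \cite{BT09} give $\th_0\in B(0,R)$ with $g(\th_0)-\min g\le2L'R^2/n^2=\Delta$.

Let $d(\th)$ be the distance to $B(0,R)$, and put $\L=g+\beta d^2/4$. This function is convex and $\beta$-smooth. Run the algorithm with $\ell=\lambda z$, $f=\L/\lambda$ and no errors. When it succeeds, convexity gives
\[g(\hat\th)-\min g\le\e(2R+d(\hat\th))-\beta d(\hat\th)^2/4\le2\e R+\e^2/\beta\le6c_1L'R^2/n^2.\]
We have used at most $3pn$ queries. For small $c_1$, and $n<p/12288$, this contradicts the cited bound.
\end{proof}

\subsection{The floor}
Take $\th_0=0$, $\ell(z;\th)=\frac\beta4\|\th\|^2+\lambda z$ and $f=\chi/\lambda$, so that $\L=\frac\beta4\|\cdot\|^2+\chi$. Assumptions 1 and 4 hold whenever $\chi$ is $\beta/2$-smooth and $|\chi|\le\Delta/2$. For $\gamma>0$ and $\rho=4000\gamma/\beta$, define
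\[\chi_v(\th)=\gamma\ip v\th\,b(\th),\qquad b(\th)=(1-\|\th\|^2/\rho^2)_+^3.\]
Differentiation gives $\nb\chi_v(0)=\gamma v$ and $\|\nb^2\chi_v\|\le42\gamma\|v\|/\rho$. Also $|\chi_v|\le\gamma\rho\|v\|$. If $\|v\|\le2$, then $\chi_v$ is $\beta/40$-smooth, and it is admissible when $\gamma\rho\le\Delta/4$.

For such $v$, a small gradient reveals $v$. Put $\hat v=-\beta\hat\th/(2\gamma)$. If $\|\nb\L(\hat\th)\|\le\gamma/10$, then $\|\hat v-v\|\le1/10+\|\hat v\|/20$, and therefore
\begin{equation}\label{eq:rec}
\|\hat v-v\|\le1/4.
\end{equation}

\begin{proof}[Proof of (b)]
For a threshold $t>0$, choose $\gamma$ so that $\gamma\rho=\min\{\Delta/4,\nu/t\}$. First take $t=1$. The answer $0$ is then always valid for both $v=e_1$ and $v=-e_1$, and \eqref{eq:rec} cannot hold for both. Hence
\begin{equation}\label{eq:base}
\mathcal E(T)\ge c\beta\min\{\Delta,\nu\}.
\end{equation}
Let $u=\log(T/p)>1$, and let $c_2$ be a small absolute constant. If $u\ge c_2p$, then \eqref{eq:base} proves the claim. Otherwise $p>1/c_2$, and we put
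\[n=\lfloor c_2p/u\rfloor\ge1,\qquad a=\log(eT/n),\qquad t^2=2(a+\log20)/p.\]
Since $n\ge c_2p/(2u)$, we have $a\le u(2+\log(2e/c_2))$. For small $c_2$ this gives $na\le p/20$, $n\le p/2$ and $t^2=\O(u/p)$.

Draw $v\sim\N(0,I/p)$. The adversary keeps a subspace $S$, initially $\{0\}$. When $\th$ is deployed, let $\th^\perp$ be its component orthogonal to $S$. If $|\ip v{\th^\perp}|>t\|\th^\perp\|$, the round is a \emph{leak}, and $\th$ is added to $S$. The adversary then answers $\chi_{v_S}(\th)/\lambda$, where $v_S$ is the projection of $v$ onto $S$. The error is at most $\gamma\rho t/\lambda\le\delta$.

Fix the learner's random seed. For a fixed set $I\subseteq\{1,\dots,T\}$, let the \emph{$I$-run} be the interaction in which $\th$ is added to $S$ exactly in the rounds of $I$. This run sees $v$ only through at most $|I|$ adaptively chosen orthonormal coordinates. Given its past, the component of $v$ orthogonal to $S$ is therefore still centered Gaussian, with variance $1/p$ in each direction.

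If the true run has at least $n$ leaks, it agrees up to the $n$th leak with the $I$-run for its first $n$ leak times. In that run, $n$ successive new coordinates all exceed $t$ in size. By a union bound, this has probability at most
\[\binom Tn\big(2e^{-pt^2/2}\big)^n\le10^{-n}.\]
Otherwise the true run is an $I$-run with $|I|<n$. There are at most $e^{na}\le e^{p/20}$ such sets, and each leaves at least $p/2$ dimensions unseen. A standard Gaussian $Z\in\R^m$ satisfies $\E e^{-2\|Z-y\|^2}\le5^{-m/2}$ for every $y$. So a fixed $I$-run achieves \eqref{eq:rec} with probability at most $e^{p/8}5^{-p/4}\le e^{-p/4}$.

In total, \eqref{eq:rec} has probability at most $1/10+e^{-p/5}<1/2$. On the other hand, $\|v\|\le2$ with probability at least $3/4$. A learner with accuracy $\gamma/10$ would thus achieve \eqref{eq:rec} with probability at least $27/40$. Hence $\mathcal E(T)\ge\gamma^2/100$, which is the claim.
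\end{proof}

\subsection{Deterministic algorithms}
We use Lasry--Lions regularization \cite{LL86}. If $\psi$ is bounded and $G$-Lipschitz, then
\[\tilde\psi(x)=\sup_z\inf_y\Big\{\psi(y)+\frac{\|z-y\|^2}{4\mu}-\frac{\|x-z\|^2}{2\mu}\Big\}\]
is $G$-Lipschitz and $1/\mu$-smooth, with $\sup|\tilde\psi|\le\sup|\psi|$ and $|\tilde\psi-\psi|\le\mu G^2$.

\begin{proof}[Proof of (c)]
Let $t^2=2\log(2(T+1)^2)/p$. If $t>1/14$, the claim follows from \eqref{eq:base}. Otherwise choose $\gamma$ so that $\gamma\rho=\min\{\Delta/4,\nu/t^2\}$. Answer $0$ in every round, and let $A$ consist of the origin and the deployed points.

A uniform unit vector $v$ has $|\ip vy|>t\|y\|$ with probability at most $2e^{-pt^2/2}$. By a union bound, some unit $v$ satisfies $|\ip v{x-y}|\le t\|x-y\|$ for all $x,y\in A$. The function $b$ is $6/\rho$-Lipschitz. So for $x,y\in A$ with $\|y\|\le\rho$,
\[|\chi_v(x)-\chi_v(y)|\le\gamma|\ip v{x-y}|+\gamma|\ip vy|\,|b(x)-b(y)|\le7\gamma t\|x-y\|.\]
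Since $\chi_v$ vanishes outside $B(0,\rho)$, it is $7\gamma t$-Lipschitz on all of $A$. Extend this restriction to a $7\gamma t$-Lipschitz function $\psi$ on $\R^p$, truncated so that $|\psi|\le\gamma\rho$. Take $\mu=4/\beta$ and $\chi=\chi_v-\tilde\psi$. Then $\chi$ is $\beta/2$-smooth, $|\chi|\le\Delta/2$ and $\|\nb\chi(0)\|\ge\gamma/2$. On $A$ we have $|\chi|\le196\gamma^2t^2/\beta\le\nu$.

The zero answers are therefore valid for both $f=\chi/\lambda$ and $f=-\chi/\lambda$, and the algorithm returns the same $\hat\th$ for both. If $\|\frac\beta2\hat\th\pm\nb\chi(\hat\th)\|\le\e$ for both signs, then $\frac\beta2\|\hat\th\|\le\e$ and
\[\e\ge\|\nb\chi(\hat\th)\|\ge\gamma/2-\tfrac\beta2\|\hat\th\|\ge\gamma/2-\e.\]
Hence $\mathcal E_{\det}(T)\ge\gamma^2/16$, as required.
\end{proof}

\end{document}
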